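# Cross-validated semiparametric kernel estimation of count distributions: consistency and limit laws without moment conditions for finite-arm kernels

Claude

*Autonomous unpublished manuscript*

## Summary

Senga Kiessé & Mizère (2013) gave pointwise strong consistency and asymptotic normality for the discrete kernel estimator with a Poisson start, using a deterministic bandwidth and a finite mean. We study the estimator with the bandwidth chosen by least-squares cross-validation. For every kernel with a finite arm, it lies within $O(n^{-1/2})$ of the empirical frequencies in $\ell^2$, whatever the sample, and it is strongly consistent in total variation for every count distribution. For arbitrary kernels, this consistency holds when the variance is finite. With the usual triangular kernel, a central limit theorem centred at the true distribution holds in $\ell^2$ for every count distribution $f$, with the Berry–Esseen rate at each point where $0<f(x)<1$. It holds in $\ell^1$ if and only if $\sum_x\sqrt{f(x)}<\infty$. If the arm is shortened near zero to keep the kernel on the non-negative integers, asymptotic normality fails exactly at the Poisson distributions, where we identify the limit.

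*Key words:* Berry–Esseen bound; count data; cross-validation; discrete associated kernel; parametric start; universal consistency.

## 1. Introduction

Biological counts, such as the development times of the spiraling whitefly analysed by Senga Kiessé & Mizère (2013), are often more or less dispersed than a Poisson law allows. A probability mass function (p.m.f.) $f$ on $\mathbb N=\{0,1,\dots\}$ can always be written in the weighted Poisson form

$$f(x)=p(x;\mu)\,\omega(x),\qquad p(x;\mu)=e^{-\mu}\mu^x/x!,\quad \mu>0. \tag{1}$$

Adapting the parametric start of Hjort & Glad (1995), Kokonendji *et al.* (2009) estimate $\mu$ by the sample mean and $\omega$ by a discrete associated kernel. Theorems 1 and 2 of Senga Kiessé & Mizère (2013) state that, at a fixed point, this estimator is strongly consistent and asymptotically normal about its own expectation. Their bandwidth is a deterministic sequence tending to zero, and their proofs replace the sample mean by its limit. In their applications, however, the bandwidth is chosen by cross-validation.

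For estimators without a parametric start, Huang *et al.* (2022) prove pointwise consistency with Conway–Maxwell–Poisson kernels, and Esstafa *et al.* (2023) prove consistency and pointwise normality of the normalized estimator. Both results use deterministic bandwidths. Kokonendji & Somé (2021) extend the semiparametric method to multivariate data with Bayesian bandwidths.

Cross-validation for discrete distributions goes back to Stone (1974) and Bowman *et al.* (1984), and Senga Kiessé (2016) studies the bias and variance of the criterion for associated kernels. For finitely many categories, Ouyang *et al.* (2006) show that the cross-validated smoothing parameter vanishes quickly in general, but need not vanish under uniformity. The closest work on infinite supports is Pastukhov (2022). He treats cross-validated convex combinations of the empirical frequencies and a monotone estimator, and obtains strong consistency, the root-$n$ rate, and normality in $\ell^2$ when $f$ is not decreasing.

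These results do not cover the Poisson start. Its weights $p(x;\widehat\mu)/p(X_i;\widehat\mu)$ are unbounded, the estimate is not a probability vector, and $\widehat\mu$ may diverge. Indeed, with triangular kernels no deterministic sequence of positive bandwidths is consistent for all $f$ (Proposition 1).

We show that, for kernels with a finite arm, cross-validation removes these difficulties. Consistency then holds in total variation for every $f$ (Theorem 1). Under two further conditions on the kernel, normality holds for the whole sequence, about $f$ itself and with a pointwise rate, except possibly at Poisson laws (Theorem 2). For the boundary-corrected triangular kernel this exception does occur (Theorem 3).

Section 2 defines the estimator and states the results. Section 3 applies them to confidence intervals and to the kernel of arm one, and Section 4 concludes. The proofs are in the Appendix.

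## 2. Semiparametric kernel estimation with cross-validation

Let $X_1,\dots,X_n$, $n\ge2$, be independent with p.m.f. $f$. Let $\widehat\mu$ be their mean and $\bar f_n(x)$ the proportion of them equal to $x$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ are taken over $\mathbb N$, and $e_x$ is the indicator of $\{x\}$.

### 2.1. Estimator

A *kernel* is a family of p.m.f.s $K_{x,h}$ on $\mathbb Z$, indexed by $x\in\mathbb N$ and $h\in\mathcal H\subseteq[0,\infty]$, with $0\in\mathcal H$ and $K_{x,0}=e_x$. For an associated kernel whose mean tends to $x$ and whose variance tends to zero, $e_x$ is simply the limit as $h\to0$. The estimator is

$$\widehat f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i)\frac{p(x;\widehat\mu)}{p(X_i;\widehat\mu)},\qquad x\in\mathbb N, \tag{2}$$

with the convention $0^0=1$. In particular $\widehat f_{n,0}=\bar f_n$. We measure the amount of smoothing by

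$$\kappa_h(x)=1-K_{x,h}(x),\qquad \kappa_h^*=\sup_{x\in\mathbb N}\kappa_h(x).$$

Each result says which of the following hypotheses it uses.

**K1** (finite arm). There is an integer $a\ge1$ such that $K_{x,h}(y)=0$ whenever $|y-x|>a$.

**K2.** There is $c>0$ such that $K_{x,h}(x\pm1)\ge c\kappa^*_h$ for all $x\ge1$ and all $h$.

**K3.** One of the following holds:

- (a) $K_{x,h}(y)$ depends on $(x,y)$ only through $y-x$;
- (b) every $K_{x,h}$ is supported in $\mathbb N$ and has mean $x$;
- (c) every $K_{x,h}$ is supported in $\mathbb N$, and $K_{0,h}(1)\ge c\kappa_h^*$ for all $h$.

**Example: triangular kernels.** For $m\in\mathbb N$ and $h\in[0,\infty]$, the triangular distribution of Kokonendji *et al.* (2007) is

$$k_{m,h}(0)=\frac1{Z_m(h)},\qquad k_{m,h}(j)=\frac{1-\{|j|/(m+1)\}^h}{Z_m(h)}\quad(1\le|j|\le m),$$

where $Z_m(h)\in[1,2m+1]$ is the normalizing constant. It is continuous in $h\in[0,\infty]$. For $m\ge1$, $Z_m$ is strictly increasing.

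The *usual* triangular kernel is $K_{x,h}(y)=k_{a,h}(y-x)$. It is the one used by Senga Kiessé & Mizère (2013), and it satisfies K3(a). The *shortened* triangular kernel is $K_{x,h}(y)=k_{\min(a,x),h}(y-x)$. It is a boundary correction of the kind considered by Kokonendji *et al.* (2007) and Kokonendji & Zocchi (2010), and it satisfies K3(b). Conditioning the usual kernel on $\mathbb N$ gives an example of K3(c).

All three satisfy K1. They also satisfy K2, because for $x\ge1$

$$K_{x,h}(x\pm1)\ge\frac{1-2^{-h}}{2a+1},\qquad \kappa_h^*\le2a\{1-(a+1)^{-h}\}\le2a^2(1-2^{-h}).$$

**Bandwidth choice.** Let $\widehat\mu_{-i}$ be the sample mean without $X_i$. We use the same criterion as Senga Kiessé & Mizère (2013):

$$\mathrm{CV}(h)=\|\widehat f_{n,h}\|_2^2-\frac2{n(n-1)}\sum_{i=1}^n\sum_{j\ne i}K_{X_i,h}(X_j)\frac{p(X_i;\widehat\mu_{-i})}{p(X_j;\widehat\mu_{-i})}. \tag{3}$$

From now on, $h_{cv}$ is any measurable choice of bandwidth such that

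$$\mathrm{CV}(h_{cv})\le\mathrm{CV}(0), \tag{4}$$

and $\widehat f_n=\widehat f_{n,h_{cv}}$. Condition (4) holds for a minimizer over $\mathcal H$, or over any grid containing $0$. It also holds for a minimizer over $h>0$ when CV is continuous at $0$. The range of the search need not shrink with $n$.

### 2.2. Asymptotic properties

The first result rests on an inequality that is valid for every data set.

**Theorem 1.** *(i) Assume K1 and put $\gamma=4+a2^{a+3}$. For every sample of size $n\ge2$,*

$$\|\widehat f_n-\bar f_n\|_2\le\sqrt{\gamma/n}+\gamma/n. \tag{5}$$

*For every p.m.f. $f$, we have $\|\widehat f_n-f\|_1\to0$ almost surely, and*

$$\Pr\big(\sqrt n\,\|\widehat f_n-f\|_2>\gamma+t\big)\le e^{-t^2},\qquad t>0,\ n\ge2. \tag{6}$$

*(ii) For an arbitrary kernel, $\|\widehat f_n-f\|_1\to0$ almost surely whenever $f$ has finite variance.*

To state the limit laws, let $\xi_0,\xi_1,\dots$ be independent standard normal variables and set

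$$G(x)=\sqrt{f(x)}\,\xi_x-f(x)\sum_y\sqrt{f(y)}\,\xi_y. \tag{7}$$

This is a centred Gaussian element of $\ell^2$ with covariance $f(x)e_x(y)-f(x)f(y)$. Write $\sigma_x^2=f(x)\{1-f(x)\}$, and let $\Phi$ be the standard normal distribution function. If $f(0)=1$ then $\widehat f_n=f$ exactly (see the Appendix), so we leave this case aside.

**Theorem 2.** *Assume K1–K3 and $f(0)<1$. Under K3(b) or K3(c), assume also that $f$ is not a Poisson p.m.f. Then there are $C,\delta>0$, depending only on $f$ and the kernel, such that*

$$\|\widehat f_n-\bar f_n\|_2+\kappa^*_{h_{cv}}\le C/n\qquad\text{whenever }\|\bar f_n-f\|_2\le\delta. \tag{8}$$

*Moreover, $\sqrt n\,\|\widehat f_n-\bar f_n\|_1\to0$ almost surely, and the following hold.*

*(i) $\sqrt n(\widehat f_n-f)$ converges in distribution to $G$ in $\ell^2$.*

*(ii) It converges in distribution in $\ell^1$ if and only if $\sum_x\sqrt{f(x)}<\infty$.*

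*(iii) For every $x$ with $0<f(x)<1$,*

$$\sup_{t\in\mathbb R}\Big|\Pr\big(\sqrt n\{\widehat f_n(x)-f(x)\}\le t\sigma_x\big)-\Phi(t)\Big|=O(n^{-1/2}).$$

No moment of $f$ is assumed here, so $\widehat\mu$ may tend to infinity. For triangular kernels, (8) gives $h_{cv}=O(1/n)$ almost surely.

The Poisson laws cannot be admitted under K3(b). For $f=p(\cdot;\mu)$ and a sequence $g$, define

$$(B_hg)(x)=\sum_{y\in\mathbb N}K_{x,h}(y)\frac{f(x)}{f(y)}g(y)-g(x),\qquad L(h;g)=\|B_hg\|_2^2-2\langle f,\kappa_h\rangle .$$

**Theorem 3.** *Take the shortened triangular kernel with any arm $a\ge1$, let $f=p(\cdot;\mu)$ with $\mu>0$, and let $h_{cv}$ minimize CV over $[0,\infty]$. Almost surely, $L(\cdot;G)$ has a unique minimizer $H$ in $[0,\infty]$, and $H>0$. Furthermore,*

$$\big(h_{cv},\ \sqrt n(\widehat f_n-f)\big)\to\big(H,\ G+B_HG\big)$$

*in distribution in $[0,\infty]\times\ell^2$. For every $x\ge1$, the variable $(G+B_HG)(x)$ is not normally distributed.*

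**Remark 1.** By (6), all powers of $\sqrt n\|\widehat f_n-f\|_2$ are uniformly integrable. Under Theorem 2 it follows that $n\,\mathrm E\|\widehat f_n-f\|_2^2\to1-\|f\|_2^2$ and that, when $0<f(x)<1$,

$$\frac{\widehat f_n(x)-\mathrm E\widehat f_n(x)}{\{\mathrm{Var}\,\widehat f_n(x)\}^{1/2}}\to\mathrm N(0,1).$$

This is the standardization used by Senga Kiessé & Mizère (2013). Under Theorem 3, the same ratio has a non-normal limit at each $x\ge1$.

**Remark 2.** Dividing $\widehat f_n$ by its total mass moves it in $\ell^1$ by $|\,\|\widehat f_n\|_1-1|\le\|\widehat f_n-\bar f_n\|_1$. The consistency statements of Theorem 1, and parts (i) and (ii) of Theorem 2, therefore hold for the normalized estimator too.

The last result shows that Theorem 1(i) depends on the bandwidth being chosen from the data.

**Proposition 1.** *Take the usual or the shortened triangular kernel.*

*(i) For every deterministic sequence $h_n>0$, there is a p.m.f. $f$ for which $\widehat f_{n,h_n}(1)\to\infty$ almost surely.*

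*(ii) If $a=3$, $h_n=1/n$ and $f(x)\propto(1+x)^{-11/5}$, then $f$ has a finite mean but $\sup_x\widehat f_{n,h_n}(x)\to\infty$ almost surely.*

## 3. Applications

### 3.1. Confidence intervals

Assume the hypotheses of Theorem 2. For $A\subseteq\mathbb N$, write $f(A)=\sum_{x\in A}f(x)$, and likewise for $\widehat f_n$ and $\bar f_n$. Since $\sqrt n\|\widehat f_n-\bar f_n\|_1\to0$, the interval

$$\widehat f_n(A)\pm\Phi^{-1}(1-\alpha/2)\big[\bar f_n(A)\{1-\bar f_n(A)\}/n\big]^{1/2}$$

has asymptotic coverage $1-\alpha$ whenever $0<f(A)<1$. The set $A$ may be infinite, as for a tail probability. No correction is needed for smoothing bias, for the estimated mean or for the choice of bandwidth.

### 3.2. The triangular kernel of arm one

For $a=1$, each neighbour of the target receives the weight $t=(1-2^{-h})/(3-2^{1-h})\in[0,1/3]$. By Lemma 1 of the Appendix,

$$\mathrm{CV}(h)-\mathrm{CV}(0)=\alpha_nt^2-\frac{2\beta_n t}{n-1},$$

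where $\alpha_n$ and $\beta_n$ depend only on the data. The minimizer is therefore explicit.

Consider the egg-laying data in Table 2 of Senga Kiessé & Mizère (2013), with frequencies $48,33,0,1$ at $0,1,2,3$ days. With the usual kernel, $\alpha_n\approx0.395$ and $\beta_n\approx0.960$. Thus $t\approx0.030$ and $h_{cv}\approx0.047$, in agreement with the value $0.05$ reported there. The distance $\|\widehat f_n-\bar f_n\|_2$ is about $0.019$, or $1.5/n$, far below the worst-case bound (5).

For the shortened kernel and Poisson data, the limit in Theorem 3 is also explicit. Put $(Bg)(0)=0$ and

$$(Bg)(x)=\frac{x+1}\mu\, g(x+1)-2g(x)+\frac\mu x\,g(x-1),\qquad x\ge1.$$

Then $B_h=tB$ and $\langle f,\kappa_h\rangle=2t(1-e^{-\mu})$, so the limit is

$$G+\min\Big\{\frac13,\ \frac{2(1-e^{-\mu})}{\|BG\|_2^2}\Big\}BG .$$

This has the form of a truncated James–Stein correction.

## 4. Concluding remarks

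For kernels with a finite arm, cross-validation keeps the semiparametric estimator close to the empirical frequencies, however poor the Poisson start may be. For the usual and the shortened triangular kernels, with $h_{cv}$ a global minimizer, the limit law is now known at every count distribution.

The results have three limitations. Without K1 we have proved only consistency, and only under a finite variance. We have not determined the limit at Poisson laws for other kernels satisfying K3(b) or K3(c). Finally, the constants in Theorem 2 depend on $f$. For the usual kernel and Poisson data, that theorem relies on the mass which the kernel places on negative integers, so its approximation should not be expected to be accurate in moderate samples when $\mu$ is large.

## Appendix A: Proofs

We use two standard facts about the empirical frequencies. First, $\|\bar f_n-f\|_1\to0$ almost surely, by the strong law and Scheffé's lemma. Second, $\mathrm E\|\bar f_n-f\|_2^2\le1/n$, and changing one observation changes $\|\bar f_n-f\|_2$ by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) therefore gives

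$$\Pr\big(\sqrt n\|\bar f_n-f\|_2>1+t\big)\le e^{-t^2}. \tag{9}$$

If $\widehat\mu=0$, then $\widehat f_{n,h}=K_{0,h}(0)e_0$ and $\mathrm{CV}(h)-\mathrm{CV}(0)=\kappa_h(0)^2$. In that case (4) forces $\widehat f_n=\bar f_n$.

For $\widehat\mu>0$, put $S=n\widehat\mu$, $M=\max_iX_i$ and

$$D_h=\widehat f_{n,h}-\bar f_n,\qquad W_h(x,y)=K_{x,h}(y)\,\widehat\mu^{\,x-y}\frac{y!}{x!},\qquad r_x=\frac{S-x}{(n-1)\widehat\mu}.$$

Then $\widehat f_{n,h}(x)=\sum_yW_h(x,y)\bar f_n(y)$. This sequence is summable for any kernel, being at most $p(x;\widehat\mu)/\min_ip(X_i;\widehat\mu)$.

Theorem 1 follows from the next two lemmas. The idea of bounding the leave-one-out correction by $O(1/n)$ and comparing it with a squared distance appears, for convex combinations, in the proof of Theorem 4 of Pastukhov (2022). Here the correction is unbounded, and we control it by $\|D_h\|_2$ itself.

**Lemma 1.** *If $\widehat\mu>0$, then*

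$$\mathrm{CV}(h)-\mathrm{CV}(0)=\|D_h\|_2^2-\frac2{n-1}\big\{\langle\bar f_n,D_h\rangle+\langle\bar f_n,\kappa_h\rangle+R_h\big\},$$

*where, the sum being over ordered pairs of distinct observed values,*

$$R_h=n\sum_{x\ne y}\bar f_n(x)\bar f_n(y)W_h(x,y)\,(r_x^{x-y}-1).$$

*Proof.* We have $\widehat\mu_{-i}=\widehat\mu\,r_{X_i}$. Grouping equal observations and removing the terms $j=i$, the double sum in (3) equals

$$n^2\sum_{x,y}\bar f_n(x)\bar f_n(y)W_h(x,y)r_x^{x-y}-n\sum_x\bar f_n(x)K_{x,h}(x)
=n^2\langle\bar f_n,\widehat f_{n,h}\rangle+nR_h-n+n\langle\bar f_n,\kappa_h\rangle .$$

At $h=0$, the quantities $D_h$, $R_h$ and $\kappa_h$ vanish. Subtract, and use $\|\widehat f_{n,h}\|_2^2-\|\bar f_n\|_2^2=\|D_h\|_2^2+2\langle\bar f_n,D_h\rangle$. ∎

**Lemma 2.** *Let $\widehat\mu>0$. Put $a_n=a$ under K1, and $a_n=M$ for an arbitrary kernel. Define*

$$u=\min(1,2M/S),\qquad b=2a_n(1+u)^{a_n-1},\qquad \varepsilon_n=(4+8b)/n.$$

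*If $\mathrm{CV}(h)\le\mathrm{CV}(0)$, then*

$$\|D_h\|_2^2\le\varepsilon_n\big(\|D_h\|_2+\kappa_h^*\big), \tag{10}$$

*and hence $\|D_h\|_2\le\sqrt{\varepsilon_n}+\varepsilon_n$. Under K1, $\varepsilon_n\le\gamma/n$.*

*Proof.* Let $x\ne y$ be observed values with $W_h(x,y)>0$, so that $k=|x-y|\le a_n$. We claim that

$$n(r_x^{x-y}-1)\le b\,(1+x/\widehat\mu). \tag{11}$$

For $0\le s\le u$, we have $(1+s)^k-1\le ks(1+s)^{k-1}\le bs/2$.

If $x>y$, then $r_x\le1+s$ with $s=1/(n-1)$. Here $ns\le2$, and $s\le\min(1,2/n)\le u$ because $S\le nM$. The left side of (11) is thus at most $b$.

If $x<y$, then $S\ge x+y>2x$, and $1/r_x\le1+s$ with $s=x/(S-x)$. Here $s\le\min(1,2x/S)\le u$ and $ns\le2x/\widehat\mu$. The left side of (11) is thus at most $bx/\widehat\mu$. This proves (11).

Next,

$$\sum_{y\ne x}W_h(x,y)\bar f_n(y)=D_h(x)+\kappa_h(x)\bar f_n(x)\le\|D_h\|_2+\kappa_h^*,$$

while $\sum_x\bar f_n(x)(1+x/\widehat\mu)=2$. Together with (11), these give $R_h\le2b(\|D_h\|_2+\kappa_h^*)$.

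We also have $\langle\bar f_n,D_h\rangle\le\|D_h\|_2$, $\langle\bar f_n,\kappa_h\rangle\le\kappa_h^*$ and $2/(n-1)\le4/n$. Lemma 1 now yields (10). Solving the quadratic inequality with $\kappa_h^*\le1$ gives the bound on $\|D_h\|_2$. Under K1, $b\le a2^a$, so $\varepsilon_n\le\gamma/n$. ∎

**Proof of Theorem 1.** (i) Lemma 2 gives (5). Since $\gamma\ge20$, we have $1+\sqrt\gamma+\gamma/\sqrt2\le\gamma$, so (5) and (9) give (6).

Let $N_n$ be the number of distinct observed values. For every $m$, $N_n\le m+1+\#\{i:X_i>m\}$. The strong law, followed by $m\to\infty$, shows that $N_n/n\to0$ almost surely. Under K1, $\widehat f_n-\bar f_n$ has at most $(2a+1)N_n$ non-zero entries, so

$$\|\widehat f_n-\bar f_n\|_1\le\{(2a+1)N_n\}^{1/2}\,\|\widehat f_n-\bar f_n\|_2. \tag{12}$$

By (5), this tends to zero almost surely, and hence so does $\|\widehat f_n-f\|_1$.

(ii) We may suppose that the mean $\mu$ of $f$ is positive. Finite variance implies that, almost surely, $\widehat\mu\to\mu$ and $M^2/n\to0$. Hence $b\le2M\exp(2M^2/S)\le3M$ for large $n$, and Lemma 2 gives $\|\widehat f_n-\bar f_n\|_2=O(\sqrt{M/n})$.

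For $x>y$ we have $W_h(x,y)\le\widehat\mu^{\,x-y}/(x-y)!$. Splitting the $\ell^1$ norm at $M+m$, we obtain

$$\|\widehat f_n-\bar f_n\|_1\le(M+m+1)^{1/2}\|\widehat f_n-\bar f_n\|_2+\sum_{k>m}\frac{\widehat\mu^{\,k}}{k!}.$$

For fixed $m$, the right side tends almost surely to $\sum_{k>m}\mu^k/k!$. Let $m\to\infty$. ∎

For Theorem 2 we need a lower bound on $\|D_h\|_2$ in terms of $\kappa_h^*$. This requires knowing which weight functions in (1) are left unchanged by smoothing. The next lemma uses the classical Harnack argument for positive harmonic functions; see Spitzer (1976) for random walks on a half-line.

**Lemma 3.** *For $x\in\mathbb N$, let $P(x,\cdot)$ be a p.m.f. on $\{x-a,\dots,x+a\}$, with $P(x,x\pm1)\ge c>0$ for $x\ge1$. Suppose that one of the following holds:*

- *(a) $P(x,y)$ depends only on $y-x$;*
- *(b) each $P(x,\cdot)$ is supported in $\mathbb N$ and has mean $x$;*
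- *(c) each $P(x,\cdot)$ is supported in $\mathbb N$, and $P(0,1)\ge c$.*

*Let $\omega\ge0$ vanish on the negative integers and satisfy $\sum_yP(x,y)\omega(y)=\omega(x)$ for all $x\in\mathbb N$. Then $\omega$ is non-decreasing. In case (a), it cannot be a positive constant on $\mathbb N$.*

*Proof.* Call $v$ harmonic at $x$ if $\sum_yP(x,y)v(y)=v(x)$. Put $x_0=1$ in case (b) and $x_0=0$ otherwise. Then $P(x,x+1)\ge c$ for all $x\ge x_0$.

*Maximum principle.* Suppose that $v$ is harmonic on $I=\{x_0,\dots,N-1\}$, and that $v\le0$ below $x_0$ and on $\{N,\dots,N+a-1\}$. Then $v\le0$ on $I$. Otherwise, let $x$ be the largest point of $I$ at which the positive maximum over $I$ is attained. Harmonicity forces $v(x+1)=v(x)$, which is impossible.

*Uniqueness.* Let $\mathcal C$ be the set of non-negative functions that vanish below $x_0$ and are harmonic at every $x\ge x_0$. Each $v\in\mathcal C$ satisfies

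$$c\,v(x)\le v(x+1)\le v(x)/c,\qquad x\ge x_0. \tag{13}$$

Take $U,V\in\mathcal C$ with $V\not\equiv0$, so that $V>0$ on $[x_0,\infty)$. Put $\beta=\inf_{x\ge x_0}U(x)/V(x)$ and $v=U-\beta V\in\mathcal C$. Given $\epsilon>0$, choose $N\ge x_0$ with $v(N)\le\epsilon V(N)$. By (13), $v\le\epsilon c^{-2a}V$ on $\{N,\dots,N+a-1\}$. The maximum principle gives $v(x_0)\le\epsilon c^{-2a}V(x_0)$. Thus $v(x_0)=0$, and $v\equiv0$ by (13). Every member of $\mathcal C$ is therefore a multiple of $V$.

*Case (c).* Take for $V$ the indicator of $\mathbb N$. Then $\omega$ is constant on $\mathbb N$.

*Case (b).* Apply the maximum principle to $\omega(0)(1-x/N)-\omega(x)$ on $\mathbb N$, extended by zero, and let $N\to\infty$. This gives $\omega\ge\omega(0)$ on $\mathbb N$. The functions $\omega(x)-\omega(0)$ and $x$, extended by zero, both lie in $\mathcal C$. Hence $\omega(x)=\omega(0)+\beta x$ with $\beta\ge0$.

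*Case (a).* Let $u_N(x)$ be the probability that the random walk with step law $P(0,\cdot)$, started at $x$, enters $[N,\infty)$ before $(-\infty,-1]$. Translating paths shows that $u_N$ is non-decreasing. It is harmonic on $\{0,\dots,N-1\}$, and $0<u_N(0)\le u_N(x)\le c^{-x}u_N(0)$ for $0\le x\le N$. A subsequence of $u_N/u_N(0)$ therefore converges pointwise to a non-decreasing $V\in\mathcal C$ with $V(0)=1$, and $\omega$ is a multiple of $V$. Finally, $P(0,-1)\ge c$, so the indicator of $\mathbb N$ is not harmonic at $0$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 2, there is $\delta\in(0,1-f(0))$ with the following property. For every sample with $\|\bar f_n-f\|_2\le\delta$ and every $h\in\mathcal H$,*

$$\|D_h\|_2\ge\delta\kappa_h^*.$$

*Proof.* Suppose not. Then there are empirical p.m.f.s $g_m\to f$, with means $\nu_m>0$, and bandwidths $h_m$ with $\kappa^*_{h_m}>0$, such that the corresponding sequences $d_m=D_{h_m}/\kappa^*_{h_m}$ tend to zero in $\ell^2$. Put

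$$P_m(x,y)=e_x(y)+\{K_{x,h_m}(y)-e_x(y)\}/\kappa^*_{h_m}.$$

By K1–K3, $P_m$ satisfies the hypotheses of Lemma 3, and

$$d_m(x)=\sum_{y\in\mathbb N}P_m(x,y)\,\nu_m^{x-y}\frac{y!}{x!}\,g_m(y)-g_m(x). \tag{14}$$

Along a subsequence, $P_m\to P$ entrywise and $\nu_m\to\nu\in[0,\infty]$. By K1, $P$ also satisfies the hypotheses of Lemma 3. Let $\mu\in(0,\infty]$ be the mean of $f$. Fatou's lemma gives $\mu\le\nu$.

If $\nu=\infty$, choose $y$ with $f(y)>0$. Then $d_m(y+1)\ge c\,\nu_mg_m(y)/(y+1)-1\to\infty$, a contradiction.

Thus $0<\mu\le\nu<\infty$. The sum in (14) is finite, so we may pass to the limit in it. This shows that $\omega=f/p(\cdot;\nu)$, extended by zero, is harmonic on $\mathbb N$. By Lemma 3, $\omega$ is non-decreasing.

Let $T$ and $T'$ be independent Poisson variables with mean $\nu$. Since $\mathrm E\,\omega(T)=1$ and $\mathrm E\,T\omega(T)=\mu$,

$$0\ge\mu-\nu=\tfrac12\,\mathrm E\big[(T-T')\{\omega(T)-\omega(T')\}\big].$$

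The integrand is non-negative, so $\omega$ is constant on $\mathbb N$ and $f=p(\cdot;\nu)$. This is excluded by hypothesis under K3(b) and K3(c), and by Lemma 3 under K3(a). ∎

**Proof of Theorem 2.** Take $\delta$ from Lemma 4 and suppose that $\|\bar f_n-f\|_2\le\delta$. Then $\widehat\mu>0$. With $d=\|\widehat f_n-\bar f_n\|_2$, Lemma 4 and (10) give

$$\kappa^*_{h_{cv}}\le d/\delta,\qquad d^2\le\frac\gamma n\Big(1+\frac1\delta\Big)d.$$

This proves (8) with $C=\gamma(1+1/\delta)^2$. Almost surely, (8) applies for all large $n$. By (12),

$$\sqrt n\,\|\widehat f_n-\bar f_n\|_1=O\big(\sqrt{N_n/n}\big)\to0\quad\text{almost surely}.$$

It therefore suffices to prove (i) and (ii) for $G_n=\sqrt n(\bar f_n-f)$, for which they are classical; see Jankowski & Wellner (2009).

Part (i) is the central limit theorem in a separable Hilbert space, applied to the bounded vectors $e_{X_i}$.

Part (ii) is the Borisov–Durst criterion, and we recall the argument. Both $\mathrm E\sum_{x>m}|G_n(x)|$ and $\mathrm E\sum_{x>m}|G(x)|$ are at most $\sum_{x>m}\sqrt{f(x)}$. If this series converges, finite-dimensional convergence therefore implies convergence in $\ell^1$. Conversely, convergence in $\ell^1$ implies that $G\in\ell^1$ almost surely. By (7), $\sum_x\sqrt{f(x)}\,|\xi_x|<\infty$ almost surely, and the three-series theorem gives $\sum_x\sqrt{f(x)}<\infty$.

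For (iii), note that $\Pr(\|\bar f_n-f\|_2>\delta)\le1/(n\delta^2)$. Outside this event, $\sqrt n\{\widehat f_n(x)-f(x)\}$ differs from $G_n(x)$ by at most $C/\sqrt n$. The supremum in (iii) is thus at most

$$\sup_t\big|\Pr(G_n(x)\le t\sigma_x)-\Phi(t)\big|+\frac C{\sigma_x\sqrt{2\pi n}}+\frac1{n\delta^2}.$$

The first term is $O(n^{-1/2})$ by the Berry–Esseen theorem for binomial variables. ∎

**Proof of Theorem 3.** Let $\mathbb V$ be the Hilbert space of sequences with norm $\|g\|_*^2=\sum_x(1+x)^{2a}g(x)^2$. Since $f$ has all moments, $G_n\to G$ in distribution in $\mathbb V$. Below, $C$ denotes constants depending only on $a$ and $\mu$.

*Step 1: the limit of the criterion.* For $\nu\in J=[\mu/2,2\mu]$, put

$$(B_{h,\nu}g)(x)=\sum_{y\in\mathbb N}\{K_{x,h}(y)-e_x(y)\}\,\nu^{x-y}\frac{y!}{x!}\,g(y).$$

Then $B_{h,\mu}=B_h$ and $D_h=B_{h,\widehat\mu}\bar f_n$. For $|y-x|\le a$, we have $y!/x!\le(1+y)^a$ and $|K_{x,h}(y)-e_x(y)|\le\kappa_h^*$. Hence, for a constant $C_1$,

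$$\|B_{h,\nu}g\|_2\le C_1\kappa_h^*\|g\|_*. \tag{15}$$

The weight $K_{x,h}(x+j)$ depends on $x$ only through $\min(a,x)$. The map $(h,\nu)\mapsto B_{h,\nu}$ is therefore continuous on the compact set $[0,\infty]\times J$, for the norm of operators from $\mathbb V$ to $\ell^2$.

Since $K_{x,h}$ has mean $x$, Taylor's formula gives

$$|(B_{h,\nu}f)(x)|=f(x)\Big|\sum_yK_{x,h}(y)\{(\nu/\mu)^{x-y}-1\}\Big|\le Cf(x)(\nu-\mu)^2 .$$

In particular $B_hf=0$. As $\widehat\mu-\mu=O_P(n^{-1/2})$ and $\|G_n\|_*=O_P(1)$, we conclude that

$$\sup_h\|\sqrt n\,D_h-B_hG_n\|_2=o_P(1). \tag{16}$$

It follows that $\langle\bar f_n,D_h\rangle=o_P(1)$ uniformly in $h$. Also, $|\langle\bar f_n-f,\kappa_h\rangle|\le\|\bar f_n-f\|_1\to0$.

We turn to $R_h$. We have $r_x-1=(\widehat\mu-x)/\{(n-1)\widehat\mu\}$. With probability tending to one, $\widehat\mu\in J$ and $|r_x-1|\le1/2$ for all $x\le M$. On this event, for $x\le M$ and $|x-y|\le a$,

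$$\Big|n(r_x^{x-y}-1)-(x-y)\frac{\mu-x}\mu\Big|\le C(1+x)^2\eta_n,\qquad \eta_n=|\widehat\mu-\mu|+\frac1n,$$

and $W_h(x,y)\le C(1+x)^a$. Substitute this approximation in $R_h$, then replace $\widehat\mu$ by $\mu$ and $\bar f_n$ by $f$. Uniformly in $h$, the total error is at most

$$C\eta_n\sum_x(1+x)^{a+2}\bar f_n(x)+C\sum_x(1+x)^{a+1}|\bar f_n(x)-f(x)|.$$

This is $o_P(1)$, because $\mathrm E|\bar f_n(x)-f(x)|\le\sqrt{f(x)/n}$. The expression obtained after the replacements is

$$\sum_xf(x)^2\,\frac{\mu-x}\mu\sum_y(x-y)K_{x,h}(y)=0 .$$

By Lemma 1, the process $L_n(h)=n\{\mathrm{CV}(h)-\mathrm{CV}(0)\}$ therefore satisfies

$$\sup_h|L_n(h)-L(h;G_n)|=o_P(1). \tag{17}$$

*Step 2: uniqueness and positivity of the minimizer.* We differentiate the minimum value, a familiar device for Gaussian criteria (compare Kim & Pollard, 1990). Let $\widetilde G(x)=\sqrt{f(x)}\,\xi_x$. By (7) and $B_hf=0$, we have $L(\cdot;G)=L(\cdot;\widetilde G)$.

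The function $\psi(g)=\min_hL(h;g)$ is locally Lipschitz on $\mathbb V$, so it is differentiable almost everywhere along every line. The coordinates of $\widetilde G$ are independent and have densities. By Fubini's theorem, almost surely all the partial derivatives $\partial_x\psi(\widetilde G)$, $x\in\mathbb N$, exist.

Let $h$ minimize $L(\cdot;\widetilde G)$. The function $L(h;\cdot)-\psi$ is non-negative and vanishes at $\widetilde G$. Hence $\partial_x\psi(\widetilde G)=2\langle B_h\widetilde G,B_he_x\rangle$ for every $x$. Multiplying by $\widetilde G(x)$ and summing, which (15) permits, we get

$$2\|B_h\widetilde G\|_2^2=\sum_x\widetilde G(x)\,\partial_x\psi(\widetilde G).$$

All minimizers thus share the same value of $\|B_h\widetilde G\|_2$, and so the same value of $\langle f,\kappa_h\rangle$. The latter is strictly increasing in $h$, so the minimizer is unique.

By K2, $\kappa_h(x)\ge c\kappa_h^*$ for $x\ge1$. With $c_1=c\{1-f(0)\}$, (15) gives

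$$L(h;g)\le C_1^2(\kappa_h^*)^2\|g\|_*^2-2c_1\kappa_h^*. \tag{18}$$

This is negative for small $h>0$, whereas $L(0;g)=0$. Hence $H>0$.

*Step 3: convergence.* By (17), $(G_n,L_n)$ converges in distribution to $(G,L(\cdot;G))$ in $\mathbb V\times C[0,\infty]$. The sequence $(h_{cv},G_n,L_n)$ is tight, and the relation $L_n(h_{cv})=\min L_n$ defines a closed set. By Step 2, every limit point has the law of $(H,G,L(\cdot;G))$. Since $\sqrt n(\widehat f_n-f)=G_n+\sqrt nD_{h_{cv}}$, the stated convergence follows from (16) and the continuous mapping theorem.

*Step 4: the limit is not normal.* Fix $x\ge1$. For $g\in\mathbb V$, let $H(g)$ be the smallest minimizer of $L(\cdot;g)$, and put $Y(g)=(B_{H(g)}g)(x)$. The function $Y$ is odd, and $|Y|\le\sqrt2$ because $L(H(g);g)\le0$.

When $\|g\|_*$ is large, there is $h$ with $\kappa_h^*=c_1/(C_1^2\|g\|_*^2)$. Insert it in (18) and use $L(H(g);g)\ge-2\kappa^*_{H(g)}$. This gives

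$$\kappa^*_{H(g)}\ge c_2/\|g\|_*^2,\qquad c_2=c_1^2/(2C_1^2). \tag{19}$$

Let $\Lambda=G(x)+Y(G)$ and $v=\mathrm E\{G(x)G\}=f(x)(e_x-f)$. Tilting the law of $G$ by $e^{\lambda G(x)}$ shifts it by $\lambda v$. Therefore, for $\lambda>0$,

$$\rho(\lambda):=e^{-\lambda^2\sigma_x^2/2}\,\mathrm Ee^{\lambda\Lambda}=\mathrm E\exp\{\lambda Y(G+\lambda v)\}\ge e^{-\sqrt2\lambda}.$$

Suppose that $\Lambda$ is normal. It is symmetric, so $\rho(\lambda)=\exp\{\lambda^2(\mathrm{Var}\,\Lambda-\sigma_x^2)/2\}$. The lower bound forces $\mathrm{Var}\,\Lambda\ge\sigma_x^2$, and hence $\rho\ge1$.

On the other hand, $(B_hv)(x)=-f(x)\kappa_h(x)\le-cf(x)\kappa_h^*$. With (15), this gives

$$\lambda Y(G+\lambda v)\le\lambda\,\kappa^*_{H(G+\lambda v)}\big\{C_1\|G\|_*-cf(x)\lambda\big\}.$$

By (19), the upper limit of the left side as $\lambda\to\infty$ is almost surely at most $-c\,c_2f(x)/\|v\|_*^2<0$.

Put $\lambda_0=C_1\|G\|_*/\{cf(x)\}$. The left side is non-positive for $\lambda\ge\lambda_0$, and at most $\sqrt2\lambda_0$ otherwise. The norm of a Gaussian vector has all exponential moments, by Fernique's theorem (see Bogachev, 1998), so $e^{\sqrt2\lambda_0}$ is integrable. Fatou's lemma now gives $\limsup_{\lambda\to\infty}\rho(\lambda)<1$, a contradiction. ∎

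**Proof of Proposition 1.** (i) Choose strictly increasing positive integers $t_n\ge n^2/K_{1,h_n}(0)$. Let $f(0)=1/2$ and $f(t_j)=\{j^{-1/2}-(j+1)^{-1/2}\}/2$ for $j\ge1$. Then $\Pr(M<t_n)\le e^{-\sqrt n/2}$. By the Borel–Cantelli lemma, almost surely $\widehat\mu\ge t_n/n$ for all large $n$. For such $n$,

$$\widehat f_{n,h_n}(1)\ge K_{1,h_n}(0)\,\widehat\mu\,\bar f_n(0)\ge n\bar f_n(0)\to\infty .$$

(ii) For some $c'>0$, $\Pr(M<n^{4/5})\le\exp(-c'n^{1/25})$. Thus, almost surely, $M\ge n^{4/5}$ for all large $n$, while $\widehat\mu$ has a finite positive limit. For $h\le1$, we have $k_{3,h}(3)\ge\{1-(3/4)^h\}/7\ge h/28$. Once $M\ge6$,

$$\widehat f_{n,1/n}(M-3)\ge\frac{M(M-1)(M-2)}{28\,n^2\,\widehat\mu^{\,3}}\to\infty .\qquad∎$$
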